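# Logarithmic Neyman Regret Is the Price of Drift: Sharp Bounds over All Designs and Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments for the Average Treatment Effect (ATE) are often judged by their Neyman regret, and several recent algorithms have regret of order $\log T$. These guarantees concern particular estimators, so they do not show whether the logarithm belongs to the problem or to the estimator. We determine the local minimax Neyman regret over all adaptive designs and all estimators, biased or not, for bounded outcomes whose distribution may change over time. It equals $\kappa\log(T/\tau)+o(\log T)$, where $\kappa$ is an explicit function of the outcome variances and kurtoses, and $\tau$ is the number of rounds before drift can exceed sampling error. This gives $\frac{\kappa}{2\beta+1}\log T$ under $\beta$-Hölder drift. In the fixed-design setting the answer is $\kappa\log T$. The upper bounds are attained by clipped variance tracking with a new estimator. The lower bound shows that a very small drift forces every good estimator to remove a second-order bias, at a cost in variance that can be computed exactly.

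## 1 Introduction

A randomized trial estimates the ATE most precisely when each arm is sampled in proportion to its standard deviation. Since these are unknown, it is natural to learn them during the trial. The resulting excess mean squared error, multiplied by the square of the number of rounds $T$, is the Neyman regret.

Neopane, Ramdas and Singh (2024) showed that a clipped tracking rule has regret $\tilde O(\log T)$ when units are i.i.d. They contrasted this with the $\tilde O(\sqrt T)$ bound of Dai, Gradu and Harshaw (2023) for a fixed sequence of units, and suggested that the gap comes from the difference between the two settings. Both papers fix the estimator and optimize only the allocation. An experimenter chooses both. We therefore ask how much of the regret is unavoidable, and how much the i.i.d. assumption saves.

We answer both questions, including the leading constant. If arm $a$ has standard deviation $\sigma(a)$ and kurtosis $k(a)$, let

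$$\kappa=\frac{\sigma(0)+\sigma(1)}{4}\Big[\sigma(0)\big(k(1)-1\big)+\sigma(1)\big(k(0)-1\big)\Big].\tag{1}$$

Near such a population, the minimax regret over all designs and estimators has the following leading term.

| Population | Minimax Neyman regret |
|---|---|
| i.i.d. | $O(1)$ |
| Lipschitz drift | $\frac{\kappa}{3}\log T$ |
| $\beta$-Hölder drift, $0\le\beta\le1$ | $\frac{\kappa}{2\beta+1}\log T$ |
| fixed design | $\kappa\log T$ |

Bounded regret for i.i.d. units has classical antecedents. The other rows are our contribution, and the drift rows follow from one formula that holds for every modulus of continuity.

The formula has a simple explanation. At round $t$ the allocation is wrong by order $t^{-1/2}$. If units are interchangeable, later rounds can make up for this error. If the population may have changed, they cannot, and the round costs $\kappa/t$. Summing over the rounds in which drift matters gives $\kappa\log(T/\tau)$.

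The main difficulty is to prove that no estimator escapes this cost. An estimator can accept bias to reduce variance. An algorithm can also profit from a large drift, because it competes with a fixed allocation. We use a drift too small to profit from, in which changes in the means are correlated with earlier changes in the variances.

## 2 Related Works

Sequential Neyman allocation goes back to Robbins (1952). Woodroofe and Hardwick (1990) gave second-order risk expansions for a related allocation problem with i.i.d. normal outcomes. Hu, Rosenberger and Zhang (2006) bounded the variability of adaptive allocations from below, and a quantity of their type is one of the two factors of $\kappa$.

Our design belongs to the tracking family of Kato et al. (2020), Cook, Mishler and Ramdas (2024), and Neopane et al. (2024). Neopane, Ramdas and Singh (2025) obtained logarithmic regret for the adaptive augmented inverse probability weighted (AIPW) estimator. In the fixed-design setting, Noarov et al. (2025) obtained $\tilde O(\log T)$ for the Horvitz–Thompson estimator when each pair of potential outcomes is bounded and bounded away from zero. Chen et al. (2025) proved that $\sqrt T$ is the optimal order for AIPW estimators under fourth-moment conditions.

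Lower bounds for wider classes of estimators have concerned i.i.d. units. Li, Simchi-Levi and Zhao (2024) give a bound of constant order in our normalization. Li and Simchi-Levi (2026) treat covariates, with rates that are sharp up to logarithmic factors.

Time trends are a long-standing objection to response-adaptive trials (Villar, Bowden and Wason, 2018; Robertson et al., 2023). That literature mainly studies bias and type I error. Sahu and Wells (2026) study Hölder drift for a different objective, the trade-off between cumulative reward and inference on the current effect.

Our lower bound combines the integration by parts behind the van Trees inequality (Gill and Levit, 1995), the second-order scores of Bhattacharyya (1946), and the Gaussian covariance identity of Price (1958). The telescoping in the upper bound follows logarithmic-regret analyses in online optimization (Hazan, Agarwal and Kale, 2007).

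## 3 Preliminaries

**Problem Setup.** An instance is a sequence $\nu=(\nu_1,\dots,\nu_T)$ of laws on $[0,1]^2$. The potential outcomes $(R_t(0),R_t(1))\sim\nu_t$ are independent across rounds, with means $\mu_t(a)$ and variances $\sigma_t^2(a)$. Write $\Delta_t=\mu_t(1)-\mu_t(0)$. The ATE is $\Delta=T^{-1}\sum_t\Delta_t$. In the superpopulation setting all $\nu_t$ are equal. In the fixed-design setting they are point masses.

At round $t$, a *procedure* chooses $\pi_t\in[0,1]$ from the past observations and an independent random seed. It draws $A_t\sim\mathrm{Bernoulli}(\pi_t)$ and observes $R_t=R_t(A_t)$. At the end it reports an arbitrary function $\hat\Delta$ of the data and the seed. For any allocation $\pi$ we write $\pi(1)=\pi$ and $\pi(0)=1-\pi$.

**The Neyman Regret.** With a fixed allocation $\pi$ and fixed predictions $m\in\mathbb R^2$, the AIPW term for unit $t$ has variance

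$$b_t(\pi,m)=\sum_a\frac{\mathbb E(R_t(a)-m(a))^2}{\pi(a)}-\big(\Delta_t-m(1)+m(0)\big)^2=\sum_a\frac{\sigma_t^2(a)}{\pi(a)}+[\mu_t-m]_\pi^2,$$

where $[y]_\pi=(\pi(0)y(1)+\pi(1)y(0))/\sqrt{\pi(0)\pi(1)}$. Define

$$B(\nu)=\inf_{\pi,m}\sum_tb_t(\pi,m),\qquad \mathfrak R_T(\nu)=T^2\,\mathbb E(\hat\Delta-\Delta)^2-B(\nu).$$

Let $\bar\mu(a)$ and $\bar\sigma(a)$ be the mean and standard deviation under $T^{-1}\sum_t\nu_t$. When both $\bar\sigma(a)$ are positive, the infimum is attained at $m=\bar\mu$ and the Neyman allocation $\pi^\star(a)\propto\bar\sigma(a)$. We abbreviate $b_t=b_t(\pi^\star,\bar\mu)$ and $[y]=[y]_{\pi^\star}$.

For i.i.d. units, $B=T(\bar\sigma(0)+\bar\sigma(1))^2$ is the benchmark of Neopane et al. (2025). For a fixed design it is the benchmark of Chen et al. (2025) with an intercept. The minimax regret of a class $\mathcal C$ is $\mathfrak R_T^\star(\mathcal C)=\inf\sup_{\nu\in\mathcal C}\mathfrak R_T(\nu)$, with the infimum over all procedures.

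**Classes of Instances.** Fix a reference law $P$ on $[0,1]^2$ with means $\mu(a)$, standard deviations $\sigma(a)>0$, kurtoses $k(a)=\mathbb E(R(a)-\mu(a))^4/\sigma^4(a)$, and Neyman allocation $p$. Define $\kappa$ by (1). It is positive unless both arms are uniform on two points.

Let $d(Q,Q')$ be the largest difference between $Q$ and $Q'$ in one of the first four raw moments of either arm. A *modulus* is a nondecreasing function $w:\{1,\dots,T\}\to[0,\infty)$ with $w(n)/n$ nonincreasing. It may depend on $T$. Its *stationarity horizon* is

$$\tau=\max\big(\{1\}\cup\{n\le T:\ w(n)\le n^{-1/2}\}\big).$$

For Hölder drift, $w(n)=H(n/T)^\beta$ with $H>0$ fixed, so $\tau\asymp T^{2\beta/(2\beta+1)}$.

Put $\ell=\lceil\log^2T\rceil$. We use three classes.

- $\mathcal D(r,w)$ contains the instances with $d(\nu_t,P)\le r$ for all $t$ and $d(\nu_s,\nu_t)\le w(t-s)$ for all $s<t$.
- $\mathcal S(r)$ contains the instances in which every average of at least $\ell$ consecutive laws is within $r$ of $P$. It includes $\mathcal D(r,w)$.
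- $\mathcal X(r)$ contains the fixed designs in $\mathcal S(r)$. An i.i.d. sample from $P$ lies in it with probability tending to one.

**Notation.** We write $\mathbb E_{t-1}$ for expectation given the past, $\varsigma_a=2a-1$, $I_t(a)=\mathbb 1[A_t=a]/\pi_t(a)$, and $\omega_t=I_t(1)-I_t(0)$.

## 4 Algorithm

### 4.1 Hindsight-Corrected Variance Tracking

The algorithm, HCVT, takes a clipping level $c\in(0,\frac12)$, a parameter $\eta\in(0,\frac12]$, and a pooling length $\tau_0$. For $v\in(0,\infty)^2$, let $\Pi(v)$ be $\sqrt{v(1)}/(\sqrt{v(0)}+\sqrt{v(1)})$ clipped to $[c,1-c]$. Put $n_t=t+4/c$.

> **Algorithm 1 (HCVT design).** Start from $m_0=(\frac12,\frac12)$ and $v_0=(1,1)$. In round $t$, play $\pi_t=\Pi(v_{t-1})$, observe $R_t$, and update
> $$m_t(a)=m_{t-1}(a)+\frac{I_t(a)}{n_t}\big(R_t-m_{t-1}(a)\big),$$
> $$v_t(a)=v_{t-1}(a)+\frac{(1+\eta)I_t(a)}{n_t}\Big(\big(R_t-m_{t-1}(a)\big)^2-v_{t-1}(a)\Big).$$

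After the last round, compute

$$\hat\mu(a)=\frac1T\sum_tI_t(a)R_t,\qquad \hat v(a)=\max\Big\{\frac1T\sum_tI_t(a)R_t^2-\hat\mu(a)^2,\ \frac1T\Big\},\qquad\hat\pi=\Pi(\hat v).$$

Let $\tau_1=\max(\tau_0,\ell^3)$ and $\gamma_t=(1-\eta)\mathbb 1[t>\tau_1]$, and set

$$\tilde m_t=\sum_a\pi_t(1-a)\,m_{t-1}(a),\qquad \hat x_t=\sum_a\hat\pi(1-a)\big(m_t(a)-\hat\mu(a)\big).$$

Let $\mathrm{DM}$ be the difference of the two arm averages over the first $\tau_0$ rounds, where an empty average is zero. The estimator is

$$T\hat\Delta=\tau_0\,\mathrm{DM}+\sum_{t>\tau_0}\omega_t\big(R_t-\tilde m_t+\gamma_t\hat x_{t-1}\big).\tag{2}$$

With $\tau_0=0$ and $\gamma_t\equiv0$, this is the usual adaptive AIPW estimator. Pooling removes the cost of the rounds in which drift is negligible. The term $\gamma_t\hat x_{t-1}$ corrects early predictions in hindsight, which removes the logarithmic cost of learning the means. Stopping slightly short of a full correction, and updating $v_t$ slightly faster than an average would, keeps this correction safe under drift.

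### 4.2 Understanding the Behavior of HCVT

Define $x_t$ like $\hat x_t$, with $(\pi^\star,\bar\mu)$ in place of $(\hat\pi,\hat\mu)$. Then $T(\hat\Delta-\Delta)=Y+M+Z$, where

$$Y=\tau_0\mathrm{DM}-\sum_{t\le\tau_0}\Delta_t,\qquad M=\sum_{t>\tau_0}\big(\omega_t(R_t-\tilde m_t+\gamma_tx_{t-1})-\Delta_t\big),\qquad Z=\sum_t\gamma_t\omega_t(\hat x_{t-1}-x_{t-1}).$$

The pooling phase and the subsequent tracking phase are linked by a potential. Define

$$G(v)=\sum_a\frac{v(a)}{\pi^\star(a)}-\min_{\pi\in[c,1-c]}\sum_a\frac{v(a)}{\pi(a)},\qquad X_t=[m_t-\bar\mu],\qquad\Psi=n_{\tau_0}\mathbb E\Big(\frac{G(v_{\tau_0})}{1+\eta}+X_{\tau_0}^2\Big).$$

In the next three lemmas, $c<\min_ap(a)$. Constants $C$ depend on $(P,c)$, and constants $C_\eta$ also depend on $\eta$. We assume that $\nu\in\mathcal S(r)$, that $r$ is small enough given $(P,c,\eta)$, and that $T$ is large enough given $(P,c,\eta,r)$. We also assume that either $\tau_0=0$, or $\ell^3\le\tau_0\le T/2$ and $d(\nu_s,\nu_t)\le\tau_0^{-1/2}$ for all $s,t\le\tau_0$.

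**Lemma 1 (pooling phase).** $\mathbb EY^2+\Psi\le\sum_{t\le\tau_0}b_t+C_\eta$.

The proof also allows $\tau_0=T$, which gives bounded regret for i.i.d. units.

**Lemma 2 (tracking phase).** $\mathbb EM^2-\Psi\le\sum_{t>\tau_0}b_t+(\kappa+C\eta)\log(T/\tau_1)+C\log\log T$.

**Lemma 3 (hindsight correction).** $\mathbb E(Y+M+Z)^2\le\mathbb EY^2+\mathbb EM^2+C_\eta$.

### 4.3 Bounding the Neyman Regret

**Theorem 4.1 (upper bounds).**

(a) Take $c,\eta,r,T$ as above. For a modulus $w$ with horizon $\tau$, let $\tau_0=\min(\tau,\lfloor T/2\rfloor)$ if $\tau\ge\ell^3$, and $\tau_0=0$ otherwise. For every $\nu\in\mathcal D(r,w)$, HCVT satisfies
$$\mathfrak R_T(\nu)\le(\kappa+C\eta)\log(T/\tau)+C\log\log T+C_\eta.$$
With $\tau_0=0$, the bound for $\tau=1$ holds on all of $\mathcal S(r)$.

(b) With $\tau_0=0$ and $\gamma_t\equiv0$, the estimator is unbiased, and $\mathfrak R_T(\nu)\le C\log(T+1)$ on every instance with $\pi^\star\in[c,1-c]$. Here $C$ depends only on $c$.

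Our central result is that nothing improves on part (a).

**Theorem 4.2 (lower bound).** Fix $P$ and $r,\delta>0$. For all large $T$ and every modulus $w$,
$$\mathfrak R^\star_T(\mathcal D(r,w))\ge\kappa\log(T/\tau)-\delta\log T,\qquad \mathfrak R^\star_T(\mathcal X(r))\ge(\kappa-\delta)\log T.$$

The theorem assumes neither unbiasedness nor overlap. It covers deterministic and balanced assignment rules, and procedures that know $P$, $r$ and $w$. The hard instances use only outcomes in the supports of the arms of $P$, so the bound holds within binary outcomes.

Appendices A and B contain the proofs. Taking $\eta$ small gives the characterization stated in the introduction.

**Corollary 4.3.** For every $\delta>0$ there is $r_0>0$ such that, for each $r\in(0,r_0]$, all large $T$ and every modulus $w$,
$$\big|\mathfrak R^\star_T(\mathcal D(r,w))-\kappa\log(T/\tau)\big|\le\delta\log T,\qquad\big|\mathfrak R^\star_T(\mathcal X(r))-\kappa\log T\big|\le\delta\log T.$$
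Moreover, for each $c\in(0,\frac12)$, the minimax regret over all fixed designs with $\pi^\star\in[c,1-c]$ is $\Theta(\log T)$.

The last claim combines Theorem 4.1(b) with Theorem 4.2 at any $P$ with $p=\frac12$ and $\kappa>0$.

### 4.4 Comparisons with Prior Work

**Comparison with Neopane et al. (2024, 2025).** The Horvitz–Thompson benchmark restricts the infimum in $B$ to $m=0$, so ours is at least as demanding. For bounded outcomes and a freely chosen estimator, the gap between the superpopulation and fixed-design settings is $O(1)$ against $\kappa\log T$. The logarithmic order in these two papers becomes unavoidable once an arbitrarily small fixed Lipschitz constant is allowed for the drift, provided $\kappa>0$.

**Comparison with Noarov et al. (2025) and Chen et al. (2025).** Noarov et al. compare their logarithmic upper bound with a lower bound of constant order. For the benchmark $B$, we close the corresponding gap and identify the constant. The $\sqrt T$ lower bound of Chen et al. concerns AIPW estimators under moment conditions that allow unbounded outcomes, so it does not conflict with ours.

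## 5 Conclusion

Each round after the stationarity horizon adds $\kappa/t$ to the minimax Neyman regret, up to a total error of $o(\log T)$. This holds even when the design and the estimator are both chosen freely.

The sharp constant is local and asymptotic, and we treat two arms without covariates. HCVT needs a valid clipping level, and it needs a lower bound on $\tau$ to benefit from pooling. We do not know whether one procedure can attain the optimal constant for every $\tau$ at once.

## Appendix A. Analysis of HCVT

### A.1 Preliminaries

Symbols introduced in an appendix are local to it. Here $|\cdot|$ is the $\ell_1$ norm. We write $O_*(x)$ for a random variable whose $L^q$ norm is $O(x)$ for each finite $q$.

The step sizes are at most $\frac12$, so $m_t\in[0,1]^2$ and $v_t\in(0,1]^2$. Put $\rho_t=\mu_t-m_{t-1}$ and $s_t(a)=\sigma_t^2(a)+\rho_t(a)^2$. Define the bounded martingale differences

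$$\zeta_t(a)=I_t(a)\big((R_t-m_{t-1}(a))^2-v_{t-1}(a)\big)-\big(s_t(a)-v_{t-1}(a)\big).$$

Unrolling the updates gives

$$n_tm_t=n_0m_0+\sum_{i\le t}\mu_i+(\text{a martingale with bounded increments}),\tag{3}$$

$$v_t=\alpha_{t,0}v_0+\sum_{i=1}^t\alpha_{t,i}(s_i+\zeta_i),\qquad\alpha_{t,i}=\frac{1+\eta}{n_i}\prod_{j=i+1}^t\Big(1-\frac{1+\eta}{n_j}\Big).\tag{4}$$

The weights sum to one, and $0\le\alpha_{t,0}\le n_0/n_t$. For $i\ge1$ they increase in $i$ and satisfy $\alpha_{t,i}\le2(n_i/n_t)^\eta/n_t$.

Let $\mathcal E$ be the event that the martingale parts of $m_t$ and $v_t$ are at most $\sqrt{\ell/t}$ in norm for all $t\le T$. Azuma's inequality gives $\mathbb P(\mathcal E^c)\le T^{-3}$. On $\mathcal E$, (3) gives $|m_t-\mu|\le Cr+C\sqrt{\ell/t}$.

Increasing weights are a mixture of uniform weights on intervals ending at $t$. In (4), intervals shorter than $\ell$ carry total mass at most $C\ell/t$. Since $s_i(a)=\mathbb E(R_i(a)-\mu(a))^2+O(|m_{i-1}-\mu|)$, it follows that on $\mathcal E$

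$$|m_t-\mu|+|v_t-\sigma^2|+|\pi_{t+1}-\pi^\star|\le Cr\qquad(t\ge\ell^3).\tag{5}$$

By (3), (4) and Minkowski's inequality, $m_t$ and $v_t$ have standard deviation $O(t^{-1/2})$. For $t\ge\ell^3$ so does $\pi_{t+1}$, because $\Pi$ is bounded and is smooth near $\mathbb Ev_t$.

### A.2 Bounding the Neyman Regret (Theorem 4.1)

Part (a) is the sum of Lemmas 1–3. Their hypothesis holds because $w(\tau_0)\le\tau_0^{-1/2}$ whenever $\tau_0>0$. Part (b) follows from inequality (8) below and Lemma C.2. In that case $Y=Z=0$ and $\Psi\le C$.

### A.3 Pooling Phase (Lemma 1)

If $\tau_0=0$, then $Y=0$ and $\Psi\le C$. Otherwise write $n=\tau_0$. Implicit constants in this subsection may depend on $\eta$.

Let $\mu^\circ$ and $v^\circ$ be the averages of $\mu_t$ and $\sigma_t^2$ over $t\le n$. Let $p^\circ=\Pi(v^\circ)$, which is unclipped, and $V=(\sqrt{v^\circ(0)}+\sqrt{v^\circ(1)})^2$. Then $v^\circ(a)/p^\circ(a)^2=V$ for both arms.

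*Linearizing the allocation.* For $t\le n$, (3) gives $\rho_t=O_*(t^{-1/2})$. Also $\sum_i\alpha_{t,i}/i\le C/(\eta t)$. Hence (4) and a Taylor expansion of $\Pi$ give

$$\pi_{t+1}=\bar\pi_t+Q_t+O_*(1/t),\qquad Q_t=\sum_{i\le t}\alpha_{t,i}\nabla\Pi(v^\circ)\cdot\zeta_i,\tag{6}$$

where $\bar\pi_t=p^\circ+O(n^{-1/2})$ is deterministic. In particular $\pi_t-p^\circ=O_*(t^{-1/2})$, and $N_t=\sum_{i\le t}(A_i-p^\circ)$ is $O_*(\sqrt t)$.

*Expanding the error.* Define

$$M^\circ_t=\sum_{i\le t}\varsigma_{A_i}\frac{R_i-\mu_i(A_i)}{p^\circ(A_i)},\qquad U_t=\sum_{i\le t}\frac{R_i-\mu_i(A_i)}{p^\circ(A_i)^2},\qquad f_t=\sum_a\frac{\mu_t(a)-\mu^\circ(a)}{p^\circ(a)}.$$

Note that $\sum_{t\le n}f_t=0$ and $f_t=O(n^{-1/2})$. Arm $a$ is played $np^\circ(a)+\varsigma_aN_n$ times. Expanding the reciprocal of this count gives

$$Y=M_n^\circ+\sum_{t\le n}(A_t-p^\circ)f_t-\frac{N_nU_n}{n}+O_*(n^{-1/2}).\tag{7}$$

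The event that a count is below $np^\circ(a)/2$ has probability smaller than every power of $1/n$, so it is absorbed in the remainder. The two middle terms of (7) are $O_*(1)$. For the first term,

$$\mathbb E(M_n^\circ)^2=nV+\sum_{t\le n}\sum_a\mathbb E\big(\pi_t(a)-p^\circ(a)\big)\frac{\sigma_t^2(a)-v^\circ(a)}{p^\circ(a)^2}=nV+O(1).$$

*First cross term.* The covariance of the $i$th increment of $M^\circ$ with $\zeta_i(a)$ is

$$\varsigma_a\big(\mathbb E(R_i(a)-\mu_i(a))^3+2\sigma_i^2(a)\,\mathbb E\rho_i(a)\big)/p^\circ(a).$$

This is constant in $i$ up to $O(i^{-1/2})$. By (6), $\mathbb E[M^\circ_{t-1}\pi_t]$ is then constant in $t$ up to $O(t^{-1/2})$. Since the $f_t$ sum to zero,

$$\mathbb E\Big[M_n^\circ\sum_t(A_t-p^\circ)f_t\Big]=\sum_tf_t\,\mathbb E[M^\circ_{t-1}\pi_t]=O(1).$$

*Second cross term.* Let

$$D_t=\sum_{i\le t}\varsigma_{A_i}\frac{\sigma_i^2(A_i)}{p^\circ(A_i)^3}=\frac{VN_t}{p^\circ(0)p^\circ(1)}+O(\sqrt t)=O_*(\sqrt t).$$

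The increments of $K_t=M_t^\circ U_t-D_t$ have mean zero given the past and $A_t$. Therefore

$$\mathbb E[N_nM_n^\circ U_n]=\mathbb E[N_nD_n]+\sum_{t<n}\mathbb E[\pi_{t+1}K_t].$$

By (6), $\mathbb E[\pi_{t+1}K_t]=\mathbb E[Q_tM^\circ_tU_t]+O(1)$. Apply Lemma C.1 to $M^\circ$, $U$ and the partial sums of $tQ_t$. Their conditional covariances at round $i$ are Lipschitz functions of $(\pi_i,m_{i-1},v_{i-1})$, so the lemma gives $\mathbb E[Q_tM^\circ_tU_t]=O(1)$. Thus $\mathbb E[N_nM_n^\circ U_n]=O(n)$, and (7) yields $\mathbb EY^2\le nV+O(1)$.

*The potential.* By Jensen's inequality,

$$\sum_{t\le n}b_t\ge nV+nG(v^\circ)+n[\mu^\circ-\bar\mu]^2.$$

By (3), $\mathbb EX_n^2=[\mu^\circ-\bar\mu]^2+O(1/n)$. Lemma C.2 gives $|\nabla G(v^\circ)|\le C\sqrt{G(v^\circ)}$. Since $v_n-v^\circ=O_*(n^{-1/2})$, a Taylor expansion gives $\mathbb EG(v_n)\le(1+\eta)G(v^\circ)+O(1/n)$. These bounds prove the lemma. ∎

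### A.4 Tracking Phase (Lemma 2)

Let $V_t$ be the conditional variance of the $t$th term of $M$. Then

$$V_t=\sum_a\frac{\sigma_t^2(a)}{\pi_t(a)}+\frac{\big(\pi_t(0)\rho_t(1)+\pi_t(1)\rho_t(0)+\gamma_tx_{t-1}\big)^2}{\pi_t(0)\pi_t(1)},\qquad b_t=\sum_a\frac{\sigma_t^2(a)}{\pi^\star(a)}+([\rho_t]+X_{t-1})^2.$$

The gradient $\nabla G(v_{t-1})$ has coordinates $1/\pi^\star(a)-1/\pi_t(a)$. Also $[y]_\pi^2=\sum_ay(a)^2/\pi(a)-(y(1)-y(0))^2$. Subtracting gives

$$V_t-b_t=-\nabla G(v_{t-1})\cdot s_t-(1-\gamma_t)\big(2[\rho_t]X_{t-1}+X_{t-1}^2\big)-\gamma_t(1-\gamma_t)X_{t-1}^2+E_t,$$

where

$$E_t=\rho_t\cdot F_t+\gamma_t^2x_{t-1}^2\Big(\frac1{\pi_t(0)\pi_t(1)}-\frac1{\pi^\star(0)\pi^\star(1)}\Big),\qquad F_t=-2\gamma_tx_{t-1}\nabla G(v_{t-1}).$$

Let $\beta_t=n_t\big(G(v_t)-G(v_{t-1})-\nabla G(v_{t-1})\cdot(v_t-v_{t-1})\big)\ge0$. The updates and the identity $\nabla G(v)\cdot v=G(v)$ give

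$$\mathbb E_{t-1}n_tG(v_t)-n_{t-1}G(v_{t-1})=(1+\eta)\nabla G(v_{t-1})\cdot s_t-\eta G(v_{t-1})+\mathbb E_{t-1}\beta_t,$$

$$\mathbb E_{t-1}n_tX_t^2-n_{t-1}X_{t-1}^2=2[\rho_t]X_{t-1}+X_{t-1}^2+O(1/n_t).$$

Substitute these identities and sum. Both potentials are nonnegative and $1-\gamma_t$ is nonincreasing, so

$$\mathbb EM^2-\sum_{t>\tau_0}b_t\le\Psi+\sum_{t>\tau_0}\mathbb E\Big(\beta_t+\frac{C(1-\gamma_t)}{n_t}+E_t-\frac\eta2G(v_{t-1})-\gamma_t(1-\gamma_t)X_{t-1}^2\Big).\tag{8}$$

This inequality uses only $\pi^\star\in[c,1-c]$, and its constant depends only on $c$.

Rounds in $(\tau_0,\tau_1]$ exist only if $\tau_1=\ell^3$. They have $E_t=0$ and contribute at most $C\log\log T$ by Lemma C.2. Partition $(\tau_1,T]$ into intervals with lengths in $[\ell,2\ell]$. All summands are bounded, so $\mathcal E^c$ contributes $o(1)$.

*The terms $E_t$.* Put $y_t=|X_{t-1}|+|\pi_t-\pi^\star|$, and consider an interval $I$ with first round $i$. On $\mathcal E$, both $X_{t-1}$ and $\pi_t$ change by at most $C/t$ per round. Hence $|F_i|\le Cy_i^2$, and $|F_t-F_i|\le C(y_i+\ell/i)\ell/i$ on $I$. By (5) and the definition of $\mathcal S(r)$, the average of $\rho_t$ over $I$ is $O(r)$. The second term of $E_t$ is at most $Cry_t^2$. It follows that

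$$\sum_{t\in I}E_t\le C\sum_{t\in I}\Big(ry_t^2+\frac{\ell^2}{rt^2}\Big).$$

By Lemma C.2, the two negative terms in (8) have total size at least $\eta y_t^2/C$. They absorb $Cry_t^2$ when $r$ is small. The remainder sums to $O(\ell^2/(r\tau_1))=o(1)$.

*The terms $\beta_t$.* The function $G$ is smooth near $\sigma^2$, and $\partial_a^2G(\sigma^2)=\sigma(1-a)/(2\sigma^3(a))$. Only one coordinate of $v$ changes in each round. So when (5) holds at time $t-1$,

$$\mathbb E_{t-1}\beta_t=\frac{(1+\eta)^2}{n_t}\Big(\sum_a\frac{\sigma(1-a)}{4\sigma^3(a)p(a)}\,\mathbb E\big((R_t(a)-\mu(a))^2-\sigma^2(a)\big)^2+O(r)\Big).$$

The sum over $a$ is affine in the first four moments of $\nu_t$, and it equals $\kappa$ at $P$. Averaging over each interval, with $r\le\eta$, gives $\sum_{t>\tau_1}\mathbb E\beta_t\le(\kappa+C\eta)\log(T/\tau_1)+o(1)$. Finally, $1-\gamma_t=\eta$ in these rounds. ∎

### A.5 Hindsight Correction (Lemma 3)

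We have $\mathbb E[YM]=0$. Write $Z=(\hat\phi-\phi)\cdot U'$, where

$$U'=\sum_t\gamma_t\omega_t\big(1,m_{t-1}(0),m_{t-1}(1)\big),$$

and $\hat\phi$ and $\phi$ are the coefficient vectors of $\hat x_t$ and $x_t$.

The vector $\hat\phi$ is a bounded function of the four averages $T^{-1}\sum_tI_t(a)R_t^j$, $j=1,2$. This function is smooth near their expectations, where it equals $\phi$. Thus $\hat\phi-\phi=W/T+O_*(1/T)$, where $W$ is a fixed linear image of the four centered sums. It is a martingale with bounded increments. In particular $Z=O_*(1)$.

By (7), $Y+M=M'+O_*(1)$ for the martingale $M'=M^\circ_{\tau_0}+M$. Hence

$$\mathbb E[(Y+M)Z]=T^{-1}\mathbb E[M'\,W\cdot U']+O(1).$$

The martingale $U'$ vanishes through round $\tau_1$. Afterwards, all conditional covariances are Lipschitz functions of $(\pi_t,m_{t-1})$. Section A.1 and Lemma C.1 show that the right side is $O(1)$. ∎

## Appendix B. Proof of the Lower Bound (Theorem 4.2)

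### B.1 Preliminaries

Fix a procedure. We may assume $|\hat\Delta|\le1$. Let $L=\log T$, fix a small $\varepsilon>0$, and take $T$ large given $\varepsilon$. Constants $C$ and $O(\cdot)$ depend only on $P$, while $C_\varepsilon$ also depends on $\varepsilon$. Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm under the joint law of the prior and the data. For matrices, $A:B=\operatorname{tr}(A^\top B)$.

**The family.** For $\theta\in\mathbb R^4$, let $P_\theta$ have independent arms. Arm $a$ has density proportional to $\exp(\theta_{a1}y+\theta_{a2}y^2)$ relative to its law under $P$. Every derivative of its moments is bounded on $\mathbb R^4$. Its Neyman allocation $p_\theta$ is smooth near $0$.

Let $\Sigma_a(\theta)$ be the $4\times4$ matrix with the covariance of $(R(a),R(a)^2)$ in block $a$ and zeros elsewhere. Put

$$\Sigma=\sum_ap(a)\Sigma_a(0),\qquad g_\theta(z)=\sum_a\frac{\mu_{\theta+z}(a)}{p_\theta(a)},\qquad\dot g_\theta=\nabla g_\theta(0).$$

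Let $u,v\in\mathbb R^4$ have as block $a$ the coefficients of $(y,y^2)$ in, respectively,

$$\frac{y}{p(a)^2}\qquad\text{and}\qquad\varsigma_a\,p(1-a)\frac{(y-\mu(a))^2}{2\sigma^2(a)}.$$

Direct differentiation gives $\Sigma u=\dot g_0$ and $\Sigma v=\nabla_\theta p_\theta|_{\theta=0}$. Moreover,

$$I_u:=u^\top\Sigma u=\frac{(\sigma(0)+\sigma(1))^2}{p(0)p(1)},\qquad I_v:=v^\top\Sigma v=p(0)^2p(1)^2\sum_a\frac{k(a)-1}{4p(a)},\qquad I_uI_v=\kappa.$$

**The time grid.** Let $t_0=\tau L^4$, $t_j=t_0(1+\varepsilon)^j$, and $L'=\log(T/t_0)$. Assume for now that $t_3\le T$, and let $J\le CL/\varepsilon$ be the largest index with $t_{J+1}\le T$.

For $1\le j\le J$, let $\Lambda_j$ be the piecewise linear hat that equals one at $t_j$ and vanishes outside $(t_{j-1},t_{j+1})$. Let $\Lambda_0$ equal one on $[0,t_0]$ and fall linearly to zero at $t_1$. The hats sum to one on $[0,t_J]$ and to at most one everywhere.

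Put $n_j=\sum_t\Lambda_j(t)$ and $h_j=\Lambda_j/\sqrt{n_j}$. Then $n_0\asymp t_0$, and $n_j=\varepsilon t_j(1+O(\varepsilon))$ for $j\ge1$. Consequently

$$\sum_j\frac{n_j}{t_j}=L'+O(\varepsilon L),\qquad\sum_j\frac{n_j}{t_j^2}\le\frac C{t_0},\qquad\sum_t\Big|\sum_jh_j(t)x_j\Big|^2\le\sum_j|x_j|^2.\tag{9}$$

The last bound is Jensen's inequality.

**The prior.** Define a symmetric block matrix $\Gamma$ by $\Gamma_{jk}=\sqrt{n_jn_k}\,G_{jk}/t_{\max(j,k)}$, where

$$G_{jk}=\begin{cases}uv^\top,&k\le j-2,\\ G_\circ:=uv^\top+vu^\top-(\dot g_0\cdot v)\,uu^\top/I_u,&|j-k|\le1,\\ vu^\top,&k\ge j+2.\end{cases}$$

This choice ensures that

$$\dot g_0^\top G_{jk}=I_u\,v^\top\quad\text{for all }k\le j+1.\tag{10}$$

For $j,k\ge1$ we have $|\Gamma_{jk}|\le C\varepsilon(1+\varepsilon)^{-|j-k|/2}$, and block row $0$ has bounded Frobenius norm. Hence $|\Gamma|_{\rm op}\le C$ and $|\Gamma|_F^2\le CL$.

Draw $\theta$ from a smooth density with finite Fisher information, supported in $\{|\theta|\le\varepsilon\}$. Independently, draw $\lambda$ from such a density on a fixed interval about zero, short enough that $|\lambda\Gamma|_{\rm op}\le\frac12$. Then set

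$$\xi=(\xi_j)_{j\le J}\sim N(0,Q),\qquad Q=\varepsilon^2(I+\lambda\Gamma),\qquad z_t=\sum_jh_j(t)\xi_j,\qquad\nu_t=P_{\theta+z_t}.$$

The drift is small:

$$\|z_t\|\le C\sqrt{\varepsilon/\max(t,t_0)},\qquad\mathbb E\sum_t|z_t|^2\le C\varepsilon L.\tag{11}$$

**Scores.** Write $\mathbb E_\nu$ for expectation given $(\theta,\lambda,\xi)$. Let $\mathcal L$ be the likelihood of the data and seed relative to $\theta=\xi=0$. The assignment probabilities cancel from it. It is smooth and grows at most exponentially in $\xi$, which justifies the differentiations and integrations by parts below.

Let $s_t\in\mathbb R^4$ be the score of unit $t$. Its block $A_t$ is $(R_t,R_t^2)$ minus its mean, and its other block is zero. Given the parameters, the past and $A_t$, it has mean zero and covariance $\Sigma_{A_t}(\theta+z_t)$.

The score for $\theta$ is $\sum_ts_t$. The score for $\xi_j$ is $S_j=\sum_th_j(t)s_t$. By (9), both $\mathbb E_\nu SS^\top$ and $-\nabla_\xi^2\log\mathcal L$ are at most $C$ times the identity.

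Define the first-order error, the remainder, and the local imbalances of the design:

$$M=\sum_t\varsigma_{A_t}\frac{R_t-\mu_t(A_t)}{p_\theta(A_t)},\qquad D=T(\hat\Delta-\Delta)-M,\qquad e_j=\sum_th_j(t)(A_t-p_\theta).$$

With the data and $\theta$ fixed, $D$ equals $\sum_t(A_t-p_\theta)g_\theta(z_t)$ plus a term that does not involve $\xi$. Whatever the estimator is, (11) therefore gives

$$\nabla_{\xi_j}D=e_j\dot g_\theta+\varrho_j,\qquad|\varrho_j|\le C\sum_th_j(t)|z_t|,\qquad\|\varrho\|^2\le C\varepsilon L.\tag{12}$$

### B.2 A Small Remainder Forces Local Balance

Given $(\theta,\lambda)$, the joint density of the data and $\xi$ has $\xi$-score $U=S-Q^{-1}\xi$. The negative Hessian of its logarithm is at most $C\varepsilon^{-2}I$. The vector $f=(e_ju)_j$ does not involve $\xi$. Integration by parts in $\xi$ gives

$$\mathbb E[f\cdot\nabla_\xi D]=-\mathbb E[D\,f\cdot U],\qquad\|f\cdot U\|\le C\|e\|/\varepsilon.$$

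By (12), the left side of the equality is at least $\frac12I_u\|e\|^2-C\|e\|\sqrt{\varepsilon L}$. Hence

$$\|e\|\le C(\|D\|+\sqrt L)/\varepsilon.\tag{13}$$

### B.3 The Regret Dominates the Remainder

Let $b=\mathbb E_\nu D$, which is the bias of $T\hat\Delta$. We have $M=q_\theta\cdot\sum_ts_t$, where $q_\theta$ has blocks $(\varsigma_a/p_\theta(a),0)$. Differentiating $\mathbb E_\nu T\hat\Delta=b+T\Delta$ in this direction gives

$$\mathbb E_\nu[T(\hat\Delta-\Delta)M]=q_\theta\cdot\nabla_\theta b+\sum_{t,a}\frac{\sigma_t^2(a)}{p_\theta(a)}.$$

We also have

$$\mathbb E_\nu M^2=\sum_{t,a}\frac{\sigma_t^2(a)}{p_\theta(a)}+\mathbb E_\nu\sum_t(A_t-p_\theta)\varphi_\theta(z_t),\qquad\varphi_\theta(z)=\sum_a\varsigma_a\frac{\sigma^2_{\theta+z}(a)}{p_\theta(a)^2}.$$

Evaluating the benchmark at $(p_\theta,\mu_\theta)$ shows that $B(\nu)\le\sum_{t,a}\sigma_t^2(a)/p_\theta(a)+C\sum_t|z_t|^2$. Now use $(D+M)^2=D^2+2(D+M)M-M^2$ and average over the prior:

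$$\mathbb E\,\mathfrak R_T(\nu)\ge\|D\|^2+2\mathbb E[q_\theta\cdot\nabla_\theta b]-\mathbb E\sum_t(A_t-p_\theta)\varphi_\theta(z_t)-C\varepsilon L.$$

Integration by parts in $\theta$ bounds the second term by $C_\varepsilon\|D\|$ in absolute value.

The third term is what the design gains by following the drift. Since $p_\theta$ is the Neyman allocation, $\varphi_\theta(0)=0$. The expected sum is therefore $\mathbb E[f'\cdot\xi]+O(\varepsilon L)$, with $f'=(e_j\nabla\varphi_\theta(0))_j$. Because $U$ has mean zero given the data, $\theta$ and $\lambda$,

$$|\mathbb E[f'\cdot\xi]|=|\mathbb E[f'\cdot QS]|\le C\varepsilon^2\sqrt J\,\|e\|\le C\sqrt\varepsilon\,(\|D\|^2+L).$$

For large $T$ we conclude that

$$\mathbb E\,\mathfrak R_T(\nu)\ge(1-C\sqrt\varepsilon)\|D\|^2-C\sqrt\varepsilon L.\tag{14}$$

### B.4 The Remainder Is Large

We claim that

$$\|D\|^2\ge\kappa L'-C\sqrt\varepsilon L.\tag{15}$$

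We may assume $\|D\|^2\le\kappa L$. Then (13) and (9) give

$$\|e\|\le C\sqrt L/\varepsilon,\qquad\sum_j\frac{\sqrt{n_j}}{t_j}\|e_j\|\le\frac{C\|e\|}{\sqrt{t_0}}=o(1).\tag{16}$$

The $N(0,Q)$ density $\psi$ satisfies $\partial_\lambda\psi=\frac{\varepsilon^2}2\,\Gamma:\nabla^2\psi$. It follows that

$$\partial_\lambda\mathbb E[D\mid\lambda]=\tfrac{\varepsilon^2}2\,\mathbb E[\Gamma:\nabla_\xi^2b\mid\lambda].$$

By integration by parts in $\lambda$, the average of the left side is $O(\|D\|)$. On the right, differentiate $b=\int D\mathcal L$ twice. With $H=\frac12\Gamma:\nabla_\xi^2\mathcal L/\mathcal L$, we obtain

$$\Big|\mathbb E[DH]+\mathbb E[\nabla_\xi D\cdot\Gamma S]+\tfrac12\mathbb E[\Gamma:\nabla_\xi^2D]\Big|\le C_\varepsilon\|D\|=o(L).\tag{17}$$

We evaluate the last two terms and then bound $\|H\|$. Put $K(t,i)=\sum_{j,k}h_j(t)h_k(i)\Gamma_{jk}$, so that $|K(t,i)|\le C/\max(t,i,t_0)$.

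*The Hessian term.* We have $\Gamma:\nabla^2_\xi D=\sum_t(A_t-p_\theta)\,K(t,t):\nabla^2g_\theta(z_t)$. For $t\le t_J$,

$$K(t,t)=G_\circ\sum_j\Lambda_j(t)/t_j+O\big(\varepsilon/\max(t,t_0)\big).$$

Later rounds contribute $O(1)$. By (11), replacing $z_t$ with $0$ costs $O(1)$ in expectation. What remains is a bounded multiple of $\sum_j\sqrt{n_j}e_j/t_j$, up to $O(\varepsilon L)$. By (16), the Hessian term is $O(\varepsilon L)$.

*The gradient term.* Use (12). The contribution of $\varrho$ is at most $C\|\varrho\|\,|\Gamma|_F\le C\sqrt\varepsilon L$. The rest is

$$\sum_{j,k}\mathbb E[e_j\,\dot g_\theta^\top\Gamma_{jk}S_k].$$

Terms with $k\ge j+2$ vanish, because assignments cannot depend on later outcomes.

For $k\le j+1$, replace $\dot g_\theta^\top\Gamma_{jk}$ by $(\dot g_\theta\cdot u)\sqrt{n_jn_k}\,v^\top/t_j$. This is exact for $k\le j-2$. For $|j-k|\le1$, (10) shows that the error is $O(\varepsilon^2)$, or $O(\varepsilon)$ if an index is zero. The total error is at most $C\|e\|(\varepsilon^2\sqrt J+\varepsilon)\le C\sqrt\varepsilon L$.

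For $j<J$, the sum $\sum_{k\le j+1}\sqrt{n_k}S_k$ differs from $\sum_ts_t$ only in rounds after $t_{j+1}$. Given the parameters, these are uncorrelated with $e_j$. For $j=J$, the same replacement costs $O(\varepsilon\|e\|)=o(L)$. We are left with

$$\sum_j\frac{\sqrt{n_j}}{t_j}\,\mathbb E\Big[(\dot g_\theta\cdot u)\,e_j\,v\cdot\sum_ts_t\Big].$$

Since $\sum_ts_t$ is the score for $\theta$,

$$\mathbb E_\nu\Big[e_j\,v\cdot\sum_ts_t\Big]=\sqrt{n_j}\,v\cdot\nabla p_\theta+v\cdot\nabla_\theta\mathbb E_\nu e_j.$$

Integration by parts in $\theta$, together with (16), shows that the second term contributes $o(1)$ in total. Also $(\dot g_\theta\cdot u)(v\cdot\nabla p_\theta)=\kappa+O(\varepsilon)$. By (9), the gradient term equals $\kappa L'+O(\sqrt\varepsilon L)$. Thus (17) yields

$$\|D\|\,\|H\|\ge\kappa L'-C\sqrt\varepsilon L.\tag{18}$$

*The norm of $H$.* Explicitly,

$$H=\sum_{i<t}s_t^\top K(t,i)s_i+\tfrac12\sum_tK(t,t):\big(s_ts_t^\top-\Sigma_{A_t}(\theta+z_t)\big).$$

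The second sum is a martingale of norm $O(1)$. Compare the first sum with

$$H_0=\sum_t(u\cdot s_t)\sum_{j\ge2}\Lambda_j(t)\frac{W_j}{t_j},\qquad W_j=\sum_{i\le t_{j-2}}v\cdot s_i.$$

For any deterministic kernel $K'$, martingale orthogonality gives $\|\sum_{i<t}s_t^\top K'(t,i)s_i\|^2\le C\sum_{i<t}|K'(t,i)|^2$. The two kernels differ only when $t\le t_2$ or $t-i\le C\varepsilon t$. Hence $\|H-H_0\|^2\le C\varepsilon L$.

For a constant $c_u$,

$$u^\top\Sigma_{A_t}(\theta+z_t)u=I_u+c_u(A_t-p_\theta)+O(\varepsilon+|z_t|),$$

and the same holds for $v$. Sum the version for $v$ against $\Lambda_0+\dots+\Lambda_j$, which equals one on $[0,t_{j-2}]$. This gives

$$\mathbb EW_j^2\le(I_v+C\varepsilon)t_j+C\sqrt{t_j}\,\|e\|\le(I_v+C'\varepsilon)t_j.$$

Bounded increments also give $\|W_j^2\|\le Ct_j$. Orthogonality, Jensen's inequality and the version for $u$ now show that

$$\|H_0\|^2\le\sum_jt_j^{-2}\big(I_un_j\mathbb EW_j^2+Ct_j\sqrt{n_j}\|e_j\|+C\varepsilon t_jn_j\big)\le\kappa L'+C\varepsilon L.$$

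So $\|H\|^2\le\kappa L'+C\sqrt\varepsilon L$. Combining this with (18) and $\|D\|^2\ge2\|D\|\|H\|-\|H\|^2$ proves (15).

### B.5 Passing to the Two Classes

By (14) and (15),

$$\mathbb E\,\mathfrak R_T(\nu)\ge\kappa\log(T/\tau)-C\sqrt\varepsilon L.\tag{19}$$

If $t_3>T$, take $z\equiv0$ instead. Section B.3 then gives $\mathbb E\,\mathfrak R_T\ge\|D\|^2-C_\varepsilon\|D\|\ge-C_\varepsilon$. This implies (19), since $\log(T/\tau)=O(\log L)$ in that case.

*Drifting populations.* With probability at least $1-T^{-3}$, every $|\xi_j|$ is at most $L$. On that event $d(\nu_t,P)\le C\varepsilon$, and for $s<t$,

$$d(\nu_s,\nu_t)\le\frac{C_\varepsilon}{L\sqrt\tau}\min\Big(1,\frac{t-s}{t_0}\Big).$$

When $t_3\le T$, the definition of $\tau$ gives $w(\tau+1)\ge(2\tau)^{-1/2}$. The properties of a modulus then give $w(n)\ge(2\tau)^{-1/2}\min(1,n/t_0)$. So $\nu\in\mathcal D(r,w)$ on this event, provided $C\varepsilon\le r/2$ and $T$ is large. Since $|\mathfrak R_T|\le4T^2$, discarding the complement changes (19) by $o(1)$. Taking $\varepsilon$ small proves the first claim.

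*Fixed designs.* Use the prior with $\tau=1$, draw the full table $y$ of potential outcomes from $\nu$, and regard $y$ as a fixed design. Hoeffding's inequality and a union bound over intervals show that $y\in\mathcal X(r)$ with probability at least $1-2T^{-3}$.

The ATE of $y$ is $\Delta+\Xi/T$, where $\Xi=\sum_t(R_t(1)-R_t(0)-\Delta_t)$. This is also the score of the full table for $\theta$ in the direction $q'$ with blocks $(\varsigma_a,0)$. Hence

$$\mathbb E_\nu[T(\hat\Delta-\Delta)\,\Xi]=q'\cdot\nabla_\theta b+\mathbb E_\nu\Xi^2.$$

Evaluating $B(y)$ at the minimizer for $\nu$ gives $\mathbb E_\nu B(y)\le B(\nu)-\mathbb E_\nu\Xi^2$. Expanding the squared error therefore yields

$$\mathbb E_\nu\mathfrak R_T(y)\ge\mathfrak R_T(\nu)-2q'\cdot\nabla_\theta b.$$

The prior mean of the last term is at most $C_\varepsilon\|D\|$ in absolute value, so it is absorbed into (14) as before. Thus (19) holds for $\mathbb E\,\mathfrak R_T(y)$ with $\tau=1$. Discarding the tables outside $\mathcal X(r)$ proves the second claim. ∎

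## Appendix C. Supporting Lemmas

**Lemma C.1.** Let $X,Y,Z$ be martingales started at zero, with increments bounded by $C$. Suppose that in each round $t$, either one of them is identically zero through that round, or the three pairwise conditional covariances of their increments have standard deviation at most $C/\sqrt t$. Then $|\mathbb E[X_nY_nZ_n]|\le C'n$, where $C'$ depends only on $C$.

*Proof.* Rounds of the first kind contribute nothing. In any other round, the expected change in the product is the expected product of the three increments, plus three terms of the form

$$\mathbb E\big[X_{t-1}\operatorname{Cov}_{t-1}(Y_t,Z_t)\big].$$

Since $X_{t-1}$ has mean zero and $L^2$ norm at most $C\sqrt t$, each such term is at most $C^2$ in absolute value. ∎

**Lemma C.2.** Use the notation of Appendix A, and suppose $\pi^\star\in[c,1-c]$. Then $G$ is convex and homogeneous of degree one, and $G(v)\ge|v|(\Pi(v)-\pi^\star)^2$. On every sample path, $\sum_{t\le n}\beta_t\le C\log(n+1)$, where $C$ depends only on $c$.

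*Proof.* The function $G$ is a maximum of linear functions. The map $\pi\mapsto\sum_av(a)/\pi(a)$ has second derivative at least $2|v|$ and is minimized on $[c,1-c]$ at $\Pi(v)$. This proves the first claims.

Because of the clipping, $\nabla G(v)$ is a Lipschitz function of $v/|v|$. By convexity,

$$\beta_t\le n_t\big(\nabla G(v_t)-\nabla G(v_{t-1})\big)\cdot(v_t-v_{t-1})\le Cn_t\frac{|v_t-v_{t-1}|^2}{|v_t|}\le C\frac{|v_t-v_{t-1}|}{|v_t|}.$$

Only one coordinate changes in each round, and a decrease has size at most $C|v_t|/n_t$. Therefore

$$\frac{|v_t-v_{t-1}|}{|v_t|}\le\frac{|v_t|-|v_{t-1}|}{|v_t|}+\frac C{n_t}\le\log\frac{|v_t|}{|v_{t-1}|}+\frac C{n_t}.$$

Sum over $t$ and use $|v_n|\le|v_0|$. ∎
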